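# Instance-wise near optimality of a parameter-free scale splitting method for a class of complex symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scale splitting methods solve $(W+iT)x=b$, with $W,T$ real symmetric positive definite, by means of solves with real matrices $aW+cT$. Their parameters are usually tuned by experiment. We determine how much tuning can gain on an individual system, when exact solves are counted and residuals are measured in the $(W+T)^{-1}$-norm. Suppose that a complex-linear scheme of this kind, with all parameters chosen in hindsight, reaches some residual with $N$ solves. Then a minimal residual method that solves only with $W+T$ reaches it with $N+\lceil N/8\rceil+3$ solves, all with real right-hand sides. Against complete sweeps of the double-step scale splitting (DSS) method, $N+3$ solves suffice. As $N\to\infty$, the sharp ratio is an explicit constant $1.094\ldots$. No parameter sequence fixed in advance has a smaller ratio, and no deterministic rule that adapts to the computed vectors gets below $1.086$. For $W+e^{2i\gamma}T$ with $0<\gamma<\pi/2$ and $a,c\ge0$, the sharp ratio is at most $\sqrt2$. We also obtain a modified Newton method that, without tuning, matches the local convergence factor of the best tuned modified Newton-DSS method.

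**Keywords** Complex symmetric system · Double-step scale splitting · Optimal parameters · Instance optimality · Modified Newton method

## 1 Introduction

Let $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ be continuously differentiable, and consider the nonlinear system

$$F(x)=0,\qquad F'(x)=W(x)+iT(x), \tag{1.1}$$

where $W(x)$ and $T(x)$ are real symmetric positive definite. Inexact Newton methods [1] reduce (1.1) to linear systems with matrices $W+iT$. Many iterations for these systems need only solves with real combinations of $W$ and $T$. Examples are the preconditioned modified HSS (PMHSS) method with preconditioner $W$ [2], the scale splitting method [3], the CRI method [4], the double-step scale splitting (DSS) method [5] and the generalized SOR (GSOR) method [6].

Xie, Lin and Wu [7] used DSS as the inner solver of the modified Newton method. They found the parameter by trial runs, reported that this took much time, and left its choice as an open problem. The difficulty is common to all these methods. The usual optimal parameters minimize a spectral radius, or a bound for it, within one family of iterations, and they depend on unknown eigenvalues.

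Axelsson and Kucherov [8] showed that solves with $W+T$ give a real preconditioned system with condition number at most $2$; see also [9]. This is a worst-case statement. It leaves open whether a tuned method can be many times faster for a particular matrix and right-hand side. Instance-wise bounds are known for the Lanczos approximation of some matrix functions [10] and for Widlund's method [11], but they compare approximations from the same sequence of Krylov spaces. Changing the parameters changes the spaces, as in pole selection for rational Krylov methods [12].

In this paper we compare one parameter-free scale splitting (PFSS) method with all parameter choices at once, on every system. The competitors are the schemes of Definition 2.1. They may use a new matrix $aW+cT$ at each step, and any polynomial acceleration. We count exact solves and use the $(W+T)^{-1}$-norm of the residual. The main results are as follows.

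1. Varying the parameter never helps: each scheme is matched by one with a single matrix and suitable coefficients. For complete DSS sweeps this matrix is $W+T$. Thus, once the iterates are combined optimally, $\alpha=1$ is an optimal DSS parameter for every system.
2. PFSS matches any scheme of $N$ solves with $N+\lceil N/8\rceil+3$ solves. The same holds for schemes such as GSOR that separate real and imaginary parts, if they are judged on the worse of the right-hand sides $b$ and $ib$.
3. The sharp asymptotic ratio is
$$C_{\pi/4}=\sup_{y\ge1}\frac{\operatorname{arsinh}y}{\operatorname{arcosh}\big((y+1)/\sqrt2\big)}=1.094\ldots. \tag{1.2}$$
It is the least possible for parameter sequences fixed in advance. Deterministic rules that adapt to the computed vectors have ratio at least $2-1/C_{\pi/4}>1.086$.
4. For $W+e^{2i\gamma}T$ with $0<\gamma<\pi/2$, whose real part may be indefinite, we find the sharp ratio against schemes with $a,c\ge0$. It never exceeds $\sqrt2$.

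The PFSS algorithm is assembled from known parts: an elimination step as in [8], and the minimal residual method of Rapoport [13] and Freund [14]. Our contribution is the comparison theory. The advantage of coalescing real poles is familiar from rational approximation of $e^{-x}$ [15], and Section 4 uses the equilibrium measure of incomplete polynomials [16, 17].

The paper is organized as follows. Section 2 describes the method and its competitors. Section 3 proves the comparison theorem. Sections 4 and 5 give the sharp constant and the lower bounds. Section 6 treats the modified Newton method, Section 7 gives two examples, and Section 8 concludes.

## 2 The PFSS method and the modified Newton-PFSS method

Consider

$$Ax=b,\qquad A=W+e^{2i\gamma}T,\qquad 0<\gamma<\pi/2, \tag{2.1}$$

with $W,T$ real symmetric positive definite. The Newton equations of (1.1) have $\gamma=\pi/4$. Put

$$H=W+T,\quad S=H^{-1}(T-W),\quad v=H^{-1}b,\quad t=\tan\gamma,\quad s_0=i/t.$$

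Then

$$W=\tfrac12H(I-S),\qquad T=\tfrac12H(I+S),\qquad (1-it)A=H(I+itS). \tag{2.2}$$

The matrix $S$ has eigenvalues $s_l\in(-1,1)$, $1\le l\le n$, and a real $H$-orthonormal eigenbasis. Let $v_l$ be the coordinates of $v$ in this basis. We write

$$\|r\|_{H^{-1}}^2=r^*H^{-1}r,\qquad \|p\|_\nu^2=\sum_l|p(s_l)|^2|v_l|^2=\|Hp(S)v\|_{H^{-1}}^2 .$$

Let $\mathcal P_m$ be the set of complex polynomials of degree at most $m$ with $p(s_0)=1$.

For $\gamma=\pi/4$, a DSS sweep [5] with parameter $\alpha>0$ is

$$\begin{cases}(\alpha W+T)x_{k+\frac12}=i(W-\alpha T)x_k+(\alpha-i)b,\\ (\alpha T+W)x_{k+1}=i(\alpha W-T)x_{k+\frac12}+(1-i\alpha)b.\end{cases}$$

We denote its iteration matrix by $M(\alpha)$. All methods start from zero; otherwise $b$ is replaced by the initial residual.

**Definition 2.1** A *scheme* of length $N\ge1$ computes

$$(a_jW+c_jT)z_j=\beta_jb+\sum_{l<j}(\lambda_{jl}W+\mu_{jl}T)z_l\quad(1\le j\le N),\qquad x=\sum_{j=1}^N\xi_jz_j, \tag{2.3}$$

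where $a_j,c_j\ge0$, $a_j+c_j>0$, and the other coefficients are complex. Its *residual* is $\mathcal R=\|b-Ax\|_{H^{-1}}$.

A *split scheme* may also contain, on the right-hand sides of (2.3), terms of the same form in $\bar b$ and $\bar z_l$. Its residual $\mathcal R$ is the larger of the two residual norms obtained by applying the same coefficients to $b$ and to $ib$.

All coefficients may be chosen with full knowledge of $W$, $T$ and $b$. Hence the iterations [2–5] named in the introduction are schemes, also with varying parameters and with Chebyshev or GMRES acceleration. GSOR is a split scheme. Some convention like the one above is needed for split schemes: if the solution happens to be real, one solve with $H$ finds it, by (2.2).

**Algorithm 1** The PFSS method.

1. Set $\tilde b=(1-it)b$ and $K=t(T-W)$, so that $(H+iK)x=\tilde b$.
2. Solve $Hy=\operatorname{Im}\tilde b$ and set $f=\operatorname{Re}\tilde b+Ky$.
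3. Run $m$ steps of the real Lanczos process for $H^{-1}K$ in the $H$-inner product, starting from $H^{-1}f$.
4. Return the minimizer of $\|b-Ax\|_{H^{-1}}$ over $iy+\operatorname{span}_{\mathbb C}\{S^jH^{-1}f:0\le j<m\}$. Denote the minimum by $R_m$.

Step 4 is a tridiagonal least squares problem, which can be updated by short recurrences [14]. The algorithm uses one factorization and **$m+2$ solves, all with real right-hand sides**. If the Lanczos process terminates early, the solution is exact.

**Lemma 2.1** *For every $p\in\mathcal P_m$ we have $R_m\le\|p\|_\nu/\cos\gamma$. If $\gamma=\pi/4$, then also $R_{m+1}\le\|p\|_\nu$.*

*Proof* Since $\tilde b-(H+iK)iy=f$, the scaled residuals available in Step 4 are $Hp(S)H^{-1}f$ with $p\in\mathcal P_m$. Put $\tilde v=(1-it)v$. The $l$th coordinate of $H^{-1}f$ is $\operatorname{Re}\tilde v_l+ts_l\operatorname{Im}\tilde v_l$, whose modulus is at most $(1+t^2s_l^2)^{1/2}|\tilde v_l|$. Dividing by $|1-it|$ gives

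$$R_m\le\|(1+t^2s^2)^{1/2}p\|_\nu\le\|p\|_\nu/\cos\gamma .$$

For $t=1$, apply the first inequality to $p(s)(1-is)/2\in\mathcal P_{m+1}$ and use $(1+s^2)/2\le1$. □

**Algorithm 2** The modified Newton-PFSS method.

Given $x_0$, for $k=0,1,\ldots$ do:

1. Factorize $W(x_k)+T(x_k)$.
2. Apply Algorithm 1 to $F'(x_k)d_k=-F(x_k)$ and set $y_k=x_k+d_k$.
3. Apply Algorithm 1 to $F'(x_k)h_k=-F(y_k)$ and set $x_{k+1}=y_k+h_k$.

## 3 Comparison theorem of the PFSS method

Let $\Phi=[\gamma-\pi/2,\ \pi/2-\gamma]$. For $s\in[-1,1]$, define $\theta\in[-\gamma,\gamma]$ by $\tan\theta=ts$. For $\varphi\in\Phi$, set

$$w_\varphi(s)=\cos\varphi+ts\sin\varphi=\frac{\cos(\theta-\varphi)}{\cos\theta}. \tag{3.1}$$

Then $w_\varphi>0$ on $(-1,1)$, $w_0=1$, and $|w_\varphi(s_0)|=1$. By (2.2), the matrix $a_jW+c_jT$ is a positive multiple of $Hw_{\varphi_j}(S)$, where

$$t\tan\varphi_j=\frac{c_j-a_j}{c_j+a_j}.$$

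We call $\varphi_1,\ldots,\varphi_N\in\Phi$ the *angles* of the scheme, and denote their mean by $\bar\varphi$. The two angles of a DSS sweep are opposite.

The reflection $s\mapsto-s$ exchanges $w_\varphi$ and $w_{-\varphi}$, and $p(s)\mapsto\overline{p(-\bar s)}$ preserves $\mathcal P_m$. Arguments by symmetry below refer to these maps.

**Lemma 3.1** *For every scheme or split scheme of length $N$ there is $p\in\mathcal P_N$, determined by its coefficients and $\gamma$, such that*

$$\mathcal R\ge\|p/(w_{\varphi_1}\cdots w_{\varphi_N})\|_\nu . \tag{3.2}$$

*If $b$ is real, then $\|b-Ax\|_{H^{-1}}$ equals the right side of (3.2) for some $p\in\mathcal P_N$. Conversely, for any $\varphi\in\Phi$ and $p\in\mathcal P_N$, some scheme of length $N$ with all angles equal to $\varphi$ has residual $\|p/w_\varphi^N\|_\nu$.*

*Proof* Let $q_j=w_{\varphi_1}\cdots w_{\varphi_j}$. By (2.2) and induction,

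$$z_j=q_j(S)^{-1}\big(u_j^+(S)v+u_j^-(S)\bar v\big),\qquad \deg u_j^\pm\le j-1. \tag{3.3}$$

Hence $H^{-1}(b-Ax)=r_+(S)v+r_-(S)\bar v$, where $q_Nr_\pm$ are polynomials of degree at most $N$. Since $1+its_0=0$, we have $r_+(s_0)=1$ and $r_-(s_0)=0$.

For the right-hand side $ib$, the corresponding vector is $i(r_+(S)v-r_-(S)\bar v)$. The triangle inequality gives $\mathcal R\ge\|r_+\|_\nu$, which is (3.2) with $p=q_Nr_+/q_N(s_0)$. If $b$ is real, then $v=\bar v$, and we use $r_++r_-$ in place of $r_+$.

For the converse, put $P=Hw_\varphi(S)$, $z_1=P^{-1}b$ and $z_{j+1}=P^{-1}(T-W)z_j$. The vectors $z_j=S^{j-1}w_\varphi(S)^{-j}v$, $j\le N$, span all $u(S)w_\varphi(S)^{-N}v$ with $\deg u<N$. The function $r=w_\varphi(s_0)^Np/w_\varphi^N$ satisfies $r(s_0)=1$. Thus $(1-r)/(1+its)$ has the form $u/w_\varphi^N$, and the residual $Hr(S)v$ is attained. □

**Lemma 3.2** *On $[-1,1]$ we have $w_{\varphi_1}\cdots w_{\varphi_N}\le w_{\bar\varphi}^N$.*

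*Proof* Use (3.1), the bound $|\theta-\varphi_j|\le\pi/2$, and the concavity of $\log\cos$. □

**Lemma 3.3** *Let $\gamma=\pi/4$, $\varphi\in\Phi$ and $k=\lceil N/8\rceil$. There is $\psi\in\mathcal P_k$ with $w_\varphi^N|\psi|\le1$ on $[-1,1]$.*

*Proof* By symmetry, assume $\tau=\tan\varphi\ge0$. Put $r=N/k\le8$, $\xi=\min\{r\tau,15/16\}$ and $\psi(s)=((s-\xi)/(i-\xi))^k$. We must show that

$$w_\varphi(s)^r|s-\xi|\le\sqrt{1+\xi^2}. \tag{3.4}$$

We have $w_\varphi(s)\le1+\tau s\le e^{\tau s}$ and $|s-\xi|\le1-\xi s\le e^{-\xi s}$. So the left side is at most $e^{(r\tau-\xi)s}$. This proves (3.4) if $\xi=r\tau$ or $s\le0$.

It remains to treat $\xi=15/16$ and $0\le s\le1$. Since $w_\varphi(s)\le\sqrt{1+s^2}$, the left side is at most the modulus of $(1+s^2)^4(15/16-s)$. This polynomial decreases on $[0,1/6]$, increases on $[1/6,2/3]$ and decreases on $[2/3,1]$. It is positive on $[0,2/3]$, and its values at $0$, $2/3$ and $1$ are $15/16$, $(13/9)^4\cdot13/48<1.18$ and $-1$. As $\sqrt{1+\xi^2}>1.37$, (3.4) follows. □

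**Theorem 3.1** *Consider a system (2.1) and a scheme or split scheme of length $N$ with residual $\mathcal R$.*

*(a) Some scheme of length $N$, all of whose angles equal $\bar\varphi$, has residual at most $\mathcal R$.*

*(b) If $\gamma=\pi/4$, then $R_m\le\mathcal R$ for $m\ge N+\lceil N/8\rceil+1$.*

*(c) If $\gamma=\pi/4$ and $\bar\varphi=0$, then $R_m\le\mathcal R$ for $m\ge N+1$. This covers any $N/2$ complete DSS or CRI sweeps, with arbitrary parameters and any linear combination of the iterates.*

*Proof* Lemmas 3.1 and 3.2 give $p\in\mathcal P_N$ with

$$\|p/w_{\bar\varphi}^N\|_\nu\le\mathcal R. \tag{3.5}$$

The last part of Lemma 3.1 yields (a), and Lemma 2.1 yields (c). For (b), take $\psi$ from Lemma 3.3 with $\varphi=\bar\varphi$. Then $\|p\psi\|_\nu\le\mathcal R$, and we apply Lemma 2.1 to $p\psi$. □

**Remark 3.1** Part (b) remains true if the competitor may solve with any nonsingular real combination $a_jW+c_jT$, even an indefinite one. If $a_jc_j<0$, the factor $w_{\varphi_j}$ in (3.2) is replaced by $|s-\xi|/\sqrt{1+\xi^2}$ for some $|\xi|<1$. This is at most $(1-\xi s)/\sqrt{1+\xi^2}=w_{-\arctan\xi}(s)$, so (3.5) still holds with some angle in $\Phi$.

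**Remark 3.2** Parts (b) and (c) hold for Euclidean residual norms after $\lceil\log_2\kappa_2(H)\rceil$ further steps. Indeed, changing norms costs a factor $\kappa_2(H)^{1/2}$, and each further factor $(1-is)/2$ has modulus at most $2^{-1/2}$.

## 4 Asymptotic comparison theorem of the PFSS method

We first recall some potential theory [17, Section II.4]. For a compact interval $J=[\ell,r]$, let $g_J(z,\zeta)$ be the Green function of $\overline{\mathbb C}\setminus J$, extended by zero to $J$. Let $\omega_\zeta$ be the harmonic measure at $\zeta$. Then $g_J(z,\infty)-\int\log|z-x|\,d\omega_\infty(x)$ is constant. For finite $\zeta\notin J$ and $z\ne\zeta$,

$$\int\log|z-x|\,d\omega_\zeta(x)=\log|z-\zeta|+g_J(z,\zeta)-g_J(\zeta,\infty). \tag{4.1}$$

For real $a<\ell$,

$$d\omega_\infty=\frac{dx}{\pi\sqrt{(x-\ell)(r-x)}},\qquad d\omega_a=\frac{\sqrt{(\ell-a)(r-a)}}{x-a}\,d\omega_\infty . \tag{4.2}$$

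Let $a_\varphi$ be the zero of $w_\varphi$, with $a_0=\infty$. Define

$$G(h,\delta)=\operatorname{arcosh}\frac{\cos\delta}{\sin h},\qquad C_\gamma=\sup_{\substack{0<h\le\gamma\\ 0\le\varphi\le\pi/2-\gamma}}\frac{G(h,\gamma-h-\varphi)}{G(h,\gamma-h)}. \tag{4.3}$$

**Lemma 4.1** *If $J\subset[-1,1]$ corresponds to $\theta\in[\theta_c-h,\theta_c+h]$ and $\varphi\in\Phi$, then $g_J(s_0,a_\varphi)=G(h,\theta_c-\varphi)$.*

*Proof* Put $\delta=\theta_c-\varphi$. The Möbius map $s\mapsto\tan(\theta-\theta_c)/\tan h$ sends $J$, $s_0$ and $a_\varphi$ to $[-1,1]$, $i\cot h$ and $\cot\delta\cot h$. The inverse Joukowski map into the unit disc sends the last two points to $-i\sigma$ and $\beta$, where $\sigma=\tan(h/2)$ and $2\beta/(1+\beta^2)=\tan\delta\tan h$. Hence $g=g_J(s_0,a_\varphi)$ satisfies

$$e^{-2g}=\frac{\sigma^2+\beta^2}{1+\sigma^2\beta^2},\qquad \tanh g=\frac{1-\sigma^2}{1+\sigma^2}\cdot\frac{1-\beta^2}{1+\beta^2}=\cos h\,\sqrt{1-\tan^2\delta\tan^2h}.$$

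It follows that $\cosh g=\cos\delta/\sin h$. □

**Lemma 4.2** *We have $1<C_\gamma\le\sqrt2$, and $C_\gamma\to\sqrt2$ as $\gamma\to\pi/2$. Moreover, (1.2) holds and $1.0942<C_{\pi/4}<1.095$.*

*Proof* Taking $h<\gamma$ and a small $\varphi>0$ shows that $C_\gamma>1$.

Let $g'$ and $g$ be the numerator and denominator in (4.3). Let $J=[\ell,1]$ correspond to $[\gamma-2h,\gamma]$, and put $\ell_+=\max\{\ell,0\}$. The identity $\cos^2\delta-\sin^2h=\cos(\delta+h)\cos(\delta-h)$ gives

$$\sinh^2g'=w_\varphi(\ell)w_\varphi(1)\sinh^2g\le2(1+\ell_+)\sinh^2g. \tag{4.4}$$

If $\ell>0$, then $g=g_J(s_0,\infty)\ge g_J(0,\infty)=2\operatorname{artanh}\sqrt\ell$. In all cases, therefore, $1+\ell_+\le1+\tanh^2(g/2)\le g\coth g$. Euler's product gives

$$\frac{\sinh(\sqrt2g)}{\sqrt2\sinh g}=\prod_{j\ge1}\Big(1+\frac{g^2}{g^2+j^2\pi^2}\Big)\ge\frac{1+g\coth g}{2}\ge\sqrt{g\coth g}.$$

Thus $g'\le\sqrt2g$.

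For the limit, fix $\ell\in(0,1)$, take $\varphi=\pi/2-\gamma$ and let $\gamma\to\pi/2$. Then $w_\varphi(s)\to1+s$ and $g\to2\operatorname{artanh}\sqrt\ell$. Letting $\ell\to0$ in the equality in (4.4) gives $g'/g\to\sqrt2$.

For $\gamma=\pi/4$, the best angle is $\varphi=\pi/4-h$, and $y=\cot h$ gives (1.2). At $y=9$ the quotient is $\operatorname{arsinh}9/\operatorname{arsinh}7>1.0942$. For the upper bound, let

$$\Delta(y)=1.095\operatorname{arcosh}\big((y+1)/\sqrt2\big)-\operatorname{arsinh}y.$$

Its derivative has the sign of $0.199025y^2-2y+2.199025$. So its minimum on $[1,\infty)$ is attained at $1$ or at the larger root, which lies in $[8.7,9]$. We have $\Delta(1)>0$, $\Delta(9)>0.0018$, and $\Delta'<0.004$ on $[8.7,9]$. Hence $\Delta>0$. The quotient in (1.2) tends to $1$ at infinity, so its supremum is attained and is below $1.095$. □

**Lemma 4.3** *Let $\varphi\in\Phi\setminus\{0\}$ and let $m>C_\gamma N$ be an integer. There is $\psi\in\mathcal P_{m-N}$ with*

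$$w_\varphi^N|\psi|\le\frac{e^2m^3}{\sin\gamma\cos\gamma}\Big(\tan\frac\gamma2\Big)^{m-C_\gamma N}\quad\text{on }[-1,1].$$

*Proof* By symmetry assume $\varphi>0$, so that $a=a_\varphi\le-1$. Put

$$k=m-N,\qquad \ell=\max\{-1,\ a+(N/m)^2(1-a)\},\qquad J=[\ell,1].$$

Then $a<\ell$ and $1-\ell\ge2/m$. By (4.2), $\mu=m\omega_\infty-N\omega_a$ is a positive measure of mass $k$. Let $U(z)=\int\log|z-x|\,d\mu(x)$. By (4.1),

$$u(z):=mg_J(z,\infty)-Ng_J(z,a)=N\log|z-a|+U(z)+\text{const}. \tag{4.5}$$

We have $u=0$ on $J$. If $\ell>-1$, then for $a<x<\ell$,

$$u'(x)=\frac{m}{\sqrt{(\ell-x)(1-x)}}\Big(\frac{\ell-a}{x-a}-1\Big)>0.$$

Hence $u\le0$ on $[-1,1]$. By Lemma 4.1, (4.3) and the inclusion $J\subset[-1,1]$,

$$u(s_0)\ge(m-C_\gamma N)\,g_J(s_0,\infty)\ge(m-C_\gamma N)\log\cot(\gamma/2). \tag{4.6}$$

We now discretize $\mu$. Choose $\ell=x_0<\cdots<x_k=1$ so that each $J_j=[x_{j-1},x_j]$ has $\mu$-mass one, and put $P(z)=\prod_{j=1}^{k-1}(z-x_j)$.

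Let $s\in[-1,1]$, and let $J_d$ be an interval nearest to $s$. On every other $J_j$, bound $|s-x|$ below by its value at the nearer endpoint. Each of $x_1,\ldots,x_{k-1}$ is used once, so

$$\log|P(s)|\le U(s)+\int_{J_d}\log\frac1{|s-x|}\,d\mu(x).$$

An interval of length $2\rho$ has $\omega_\infty$-measure at most $\sqrt{2\rho/(1-\ell)}$, and so has $\mu$-measure at most $\sqrt{m^3\rho}$. The last integral is therefore at most $\log m^3+\int_0^\infty e^{-y/2}dy$. Thus

$$|P(s)|\le e^2m^3e^{U(s)}. \tag{4.7}$$

Next, bound $|s_0-x|$ above on each $J_j$ by its value at the endpoint farther from $0$. All but one of $x_0,\ldots,x_k$ are used, each once. Since $\cot\gamma\le|s_0-x|\le1/\sin\gamma$ on $[-1,1]$, we obtain

$$e^{U(s_0)}\le\frac{|P(s_0)|}{\sin\gamma\cos\gamma}. \tag{4.8}$$

Take $\psi=P/P(s_0)$. As $w_\varphi(s)=|s-a|/|s_0-a|$, relations (4.5), (4.7) and (4.8) give

$$w_\varphi(s)^N|\psi(s)|\le\frac{e^2m^3}{\sin\gamma\cos\gamma}\,e^{u(s)-u(s_0)}.$$

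The assertion follows from $u(s)\le0$ and (4.6). □

For a system (2.1) and a tolerance $\varepsilon>0$, let $N_{\rm opt}\ge1$ be the least length of a scheme with $\mathcal R\le\varepsilon$. By Theorem 3.1(a), admitting split schemes does not change it.

**Theorem 4.1** *For every system (2.1), every scheme or split scheme of length $N$, and every integer $m>C_\gamma N$,*

$$R_m\le\frac{e^2m^3}{\sin\gamma\cos^2\gamma}\Big(\tan\frac\gamma2\Big)^{m-C_\gamma N}\,\mathcal R .$$

*Consequently, PFSS reaches any tolerance with at most $C_\gamma N_{\rm opt}+O(\log(N_{\rm opt}+1))$ solves. The implied constant depends only on $\gamma$.*

*Proof* Let $p$ satisfy (3.5). If $\bar\varphi\ne0$, apply Lemma 2.1 to $p\psi$, with $\psi$ from Lemma 4.3 for $\varphi=\bar\varphi$. If $\bar\varphi=0$, do this with $\varphi\ne0$ and let $\varphi\to0$ in $\|p/w_\varphi^N\|_\nu$. The factor in front of $\mathcal R$ is at most one for some $m=C_\gamma N+O(\log(N+1))$. □

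## 5 Lower bound theorem for parameter selection

A *deterministic rule* is given $b$, $\gamma$ and $\varepsilon$. It chooses the coefficients of the $j$th solve in (2.3), with conjugates allowed, from the vectors $z_l,Wz_l,Tz_l$ with $l<j$. It has no other access to $W$ and $T$. It is *non-adaptive* if its angles depend only on $b$, $\gamma$ and $\varepsilon$. It *succeeds within $m$ solves* if some linear combination $x$ of $z_1,\ldots,z_m$ and their conjugates satisfies $\|b-Ax\|_{H^{-1}}\le\varepsilon$. PFSS is a non-adaptive rule.

**Theorem 5.1** *Fix $\gamma$ and $N\ge2$. Suppose that a deterministic rule succeeds within $m$ solves for all systems (2.1), of any dimension, and all tolerances with $N_{\rm opt}\le N$. Then*

$$m\ge N+(1-1/C_\gamma)(N-1).$$

*If the rule is non-adaptive, then $m\ge C_\gamma N$. In particular, the constant $C_\gamma$ in Theorem 4.1 is sharp.*

*Proof* Suppose that the relevant bound fails. Both bounds exceed $N$, so we may assume $m\ge N$. Put $L=N-1$ in the general case and $L=m$ in the non-adaptive case. Then $L/C_\gamma+m-L<N$.

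*Step 1: a scalar inequality.* By (4.3) and continuity, we can choose $h>0$ and $0\le\theta_c<\gamma-h$ with the following property. If $\Gamma(\vartheta)=G(h,\theta_c-\vartheta)$ and $\varphi$ maximizes $\Gamma$ on $\Phi$, then

$$\eta:=N\Gamma(\varphi)-L\Gamma(0)-(m-L)\Gamma(\varphi)>0.$$

Let $J\subset(-1,1)$ correspond to $[\theta_c-h,\theta_c+h]$, and let $\omega$ be its harmonic measure at $s_0$. Applying (4.1) to each linear factor and using Lemma 4.1, we get

$$\int\log w_\vartheta\,d\omega=\Gamma(\vartheta)-\Gamma(0),\qquad \int\log|\psi|\,d\omega\ge-(m-N)\Gamma(0)$$

for $\vartheta\in\Phi$ and $\psi\in\mathcal P_{m-N}$.

Let $\varphi_1,\ldots,\varphi_m\in\Phi$, and suppose that the first $L$ of them have mean $\vartheta\le0$. Then $\Gamma(\vartheta)\le\Gamma(0)$. By Lemma 3.2, the function

$$Z=\frac{|\psi|\,w_\varphi^N}{w_{\varphi_1}\cdots w_{\varphi_m}}$$

satisfies

$$\int\log Z\,d\omega\ge N\Gamma(\varphi)-L\Gamma(\vartheta)-\sum_{j>L}\Gamma(\varphi_j)\ge\eta.$$

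Jensen's inequality gives $\int Z^2d\omega\ge e^{2\eta}$.

The functions $Z^2/\int Z^2d\omega$, for all angles and all nonzero $\psi$ of degree at most $m-N$, form a compact subset of $C(J)$. A sufficiently fine discretization of $\omega$ therefore gives each of them an integral of at least $e^{-\eta}$. So there are distinct nodes $\lambda_1,\ldots,\lambda_k\in J$ with $k>m$, and weights $\sigma_l>0$ with sum one, such that

$$\sum_l\sigma_lZ(\lambda_l)^2\ge e^\eta \tag{5.1}$$

whenever $\psi\in\mathcal P_{m-N}$ and $\vartheta\le0$. By symmetry, (5.1) holds for $\vartheta\ge0$ after $\lambda_l$ and $\varphi$ are replaced by their negatives.

*Step 2: a system that hides the nodes.* Choose distinct $d_1,\ldots,d_N\in(-1,1)$, different from all $\pm\lambda_l$. Put $D=\operatorname{diag}(d_l)$ and $\chi(s)=\prod_l(s-d_l)$. All systems below have

$$W=\tfrac12(I-S),\qquad T=\tfrac12(I+S),\qquad b=(\mathbf 1,0)\in\mathbb R^N\times\mathbb R^k .$$

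Run the rule with tolerance $\varepsilon$ on $S=\operatorname{diag}(D,0)$. Let $\varepsilon\to0$ along a sequence on which its first $L$ angles converge. If the limits have positive mean, replace $\lambda_l$ and $\varphi$ by their negatives. Let $q_\varepsilon$ be the product of the first $N-1$ factors $w_{\varphi_j}$. Its limit $q$ is positive on $(-1,1)$.

Define $f\in\mathbb R^N$, $u\in\mathbb R^k$ and $S_\varepsilon$ by

$$f_l=\frac{q_\varepsilon(d_l)}{\chi'(d_l)},\qquad u_l=e^{-\eta/4}\sqrt{\sigma_l}\,\frac{|\chi(s_0)|\,w_\varphi(\lambda_l)^N}{q(\lambda_l)},\qquad S_\varepsilon=\begin{pmatrix}D&\varepsilon fu^T\\ \varepsilon uf^T&\operatorname{diag}(\lambda_l)\end{pmatrix}.$$

For small $\varepsilon$, the spectrum of $S_\varepsilon$ lies in $(-1,1)$, so it defines a system (2.1).

By (3.3), each of the first $N-1$ vectors of the original run has the form $(P(D)q_\varepsilon(D)^{-1}\mathbf 1,\,0)$ with $\deg P\le N-2$. Its first block is orthogonal to $f$, because $\sum_lP(d_l)/\chi'(d_l)=0$. Hence $S_\varepsilon$ and $\operatorname{diag}(D,0)$ agree on these vectors. By induction, the rule makes the same first $N-1$ solves on both systems. In both cases of the theorem, its first $L$ angles are unchanged.

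*Step 3: this system has $N_{\rm opt}\le N$.* The eigenvalues of $S_\varepsilon$ converge to the distinct numbers $d_l,\lambda_l$, and its unit eigenvectors can be chosen to converge to the coordinate vectors. The component of $b$ along the eigenvector associated with $d_l$ tends to $1$.

An eigenvector $(y_1,y_2)$ with eigenvalue $\lambda$ near $\lambda_l$ satisfies $y_1=\varepsilon(u^Ty_2)(\lambda I-D)^{-1}f$. Lagrange interpolation gives $\mathbf 1^T(\lambda I-D)^{-1}f=q_\varepsilon(\lambda)/\chi(\lambda)$. So the squared component of $b$ along this eigenvector is

$$\varepsilon^2\left(e^{-\eta/2}\sigma_l\,w_\varphi(\lambda_l)^{2N}\frac{|\chi(s_0)|^2}{\chi(\lambda_l)^2}+o(1)\right). \tag{5.2}$$

Let $\hat p\in\mathcal P_N$ vanish at the $N$ eigenvalues near the $d_l$. Then $\hat p\to\chi/\chi(s_0)$, and (5.2) gives $\|\hat p/w_\varphi^N\|_\nu^2=\varepsilon^2(e^{-\eta/2}+o(1))$. By Lemma 3.1, $N_{\rm opt}\le N$ for small $\varepsilon$.

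*Step 4: contradiction.* The rule must now succeed within $m$ solves on $S_\varepsilon$. Since $b$ is real, Lemma 3.1 gives $p_\varepsilon\in\mathcal P_m$ with

$$\|p_\varepsilon/(w_{\varphi_1}\cdots w_{\varphi_m})\|_\nu\le\varepsilon, \tag{5.3}$$

where $\varphi_j$ are the angles of this run. Thus $p_\varepsilon$ is $O(\varepsilon)$ at the eigenvalues near the $d_l$, and $O(1)$ at the other $k>m$ eigenvalues. Its coefficients are therefore bounded.

Pass to a subsequence on which $p_\varepsilon$ and all $m$ angles converge. The limit polynomial vanishes at every $d_l$, so it equals $\psi\chi/\chi(s_0)$ with $\psi\in\mathcal P_{m-N}$. Then (5.2) and (5.3) give $e^{-\eta/2}\sum_l\sigma_lZ(\lambda_l)^2\le1$, contrary to (5.1). □

The competitor in Step 3 uses only real right-hand sides. So $C_\gamma$ remains sharp for PFSS if a complex right-hand side is counted as two solves.

## 6 Local convergence theorem of the modified Newton-PFSS method

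Theorem 3.1 applies to each Newton equation separately. It also yields a comparison of local convergence factors.

**Assumption 6.1** *$F$ is continuously differentiable near a zero $x_*$, and its Jacobian there has the form (1.1).*

Write $\|\cdot\|_*$ for the $H(x_*)^{-1}$-norm, where $H(x)=W(x)+T(x)$. Fix a scheme or split scheme of length $N$ for $A=F'(x_*)$, with coefficients independent of $b$, and put

$$\varrho=\sup_{b\ne0}\|b-Ax(b)\|_*/\|b\|_* .$$

For $l$ DSS sweeps we have $N=2l$ and $\varrho=\rho(M(\alpha))^l$, because $r_+(S)$ is normal in the $H$-inner product and similar to $M(\alpha)^l$.

**Theorem 6.1** *Let Assumption 6.1 hold. Let $m\ge N+\lceil N/8\rceil+1$, or let $m\ge N+1$ and $\bar\varphi=0$. For all $x_0$ sufficiently close to $x_*$, Algorithm 2 with $m$ inner steps per equation converges to $x_*$, and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\sigma^2,\qquad \sigma=\min\{\varrho,\,2^{-(m-1)/2}\}<1.$$

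*Proof* Apply (3.2) with $v$ an eigenvector of $S(x_*)$. Together with Lemma 3.2, this shows that $|p|/w_{\bar\varphi}^N\le\varrho$ on the spectrum of $S(x_*)$. So one of the polynomials $p$, $p\psi$ and $((1-is)/2)^{m-1}$, with $\psi$ from Lemma 3.3, belongs to $\mathcal P_{m-1}$ and has modulus at most $\sigma$ on this spectrum.

Let $x$ and $z$ lie in a ball about $x_*$, and let $d$ be the result of Algorithm 1 for $F'(x)d=-F(z)$. Lemma 2.1 and the continuity of $H(x)$ and of the eigenvalues of $S(x)$ give

$$\|F(z)+F'(x)d\|_*\le(\sigma+o(1))\|F(z)\|_*$$

as the radius tends to zero. Hence $\|d\|=O(\|F(z)\|_*)$, and $F(z+d)=F(z)+F'(x)d+o(\|d\|)$.

Given $\sigma'\in(\sigma,1)$, we thus have $\|F(z+d)\|_*\le\sigma'\|F(z)\|_*$ on a small ball. Near $x_*$, the quantity $\|F(z)\|_*$ is comparable to $\|z-x_*\|$. So the iterates stay in the ball if $x_0$ is close enough, and each outer step multiplies $\|F\|_*$ by at most $\sigma'^2$. The iterates converge, and then the estimate applies eventually for every $\sigma'>\sigma$. □

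By [7, (2.9)], the modified Newton-DSS step with $l$ sweeps per equation has derivative $M(\alpha)^{2l}$ at $x_*$, with spectral radius $\varrho^2$. Theorem 6.1 matches this factor for every $\alpha$, including the best one. Each outer step uses one factorization instead of two, and $4l+6$ real right-hand sides instead of $8l$.

## 7 Examples

The following examples are analytic; no numerical experiments are reported.

**Example 1** Let $L$ be the five-point negative Laplacian on the unit square, with Dirichlet conditions and mesh size $h$. For the nonlinear Helmholtz problem of [7], the first Newton equation has $W=L+101I$ and $T=1000I$. By the spectral radius formula of [5], the best stationary DSS factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here $\kappa$ is the ratio of the largest to the smallest value of $\mu+1/\mu$ over the eigenvalues $\mu$ of $W^{-1}T$. Since $\kappa$ grows like $h^{-2}$, this factor is $1-O(h)$.

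In contrast, Lemma 2.1 gives $R_{m+1}\le2^{-m/2}\|b\|_{H^{-1}}$ on every mesh. Moreover, by Theorem 3.1(c), $l$ DSS sweeps never give a smaller $H^{-1}$-norm residual than $2l+3$ real solves of PFSS, even with varying parameters and GMRES acceleration.

**Example 2** Let $A=L+zB$, where $L$ and $B$ are positive definite stiffness and mass matrices and $\operatorname{Im}z>0$. This includes damped indefinite Helmholtz problems. Take $W=L$, $T=|z|B$ and $2\gamma=\arg z$. Then PFSS uses the single real shift $|z|$. Suppose that some scheme with shifted matrices $L+\sigma_jB$, $\sigma_j\ge0$, reaches a tolerance in $N$ solves. By Theorem 4.1 and Lemma 4.2, PFSS needs at most $\sqrt2N+O(\log(N+1))$ solves, with a constant depending only on $\arg z$.

## 8 Conclusion

For $W+iT$ with positive definite parts, the single matrix $W+T$ matches every scheme of Definition 2.1 at the price of one eighth more solves, rounded up, plus three. The sharp asymptotic price is about $9.4$ percent. Against complete DSS sweeps it is at most three solves. In this sense, the parameter search described in [7] can be dropped once the inner iterates are combined by minimizing the residual.

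The results assume exact solves of equal cost. They do not cover shifts by matrices outside the span of $W$ and $T$, the recycling of vectors between equations, or split schemes tuned to a single complex right-hand side. For nonlinear systems they compare individual Newton equations and local factors, not whole trajectories. We have not determined the best asymptotic ratio for adaptive deterministic rules. It lies between $2-1/C_\gamma$ and $C_\gamma$, that is, between $1.086$ and $1.095$ for $W+iT$.
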